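# Elliptic PDE learning is not data-efficient for linear methods or random media

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution operator of a 3D uniformly elliptic PDE can be recovered to accuracy $\epsilon$ from polylogarithmically many input-output pairs. We prove three sharp limits on this phenomenon, all for noiseless data. First, methods that are linear in the observed solutions, including kernel ridge regression and linearized neural operators, need $\Theta(\epsilon^{-3/2})$ pairs. Second, if the data are ensemble averages over a random medium, the best algorithm of any kind needs $\Theta(\epsilon^{-3/5})$ pairs. We determine both exponents for every integer order of coefficient smoothness. Third, for averaged operators that retain the hierarchical low-rank structure used by Boullé, Halikias, and Townsend, the sample complexity is exactly $\Theta(\log^5(1/\epsilon))$. The lower bounds come from an exact identity that plants an arbitrary matrix in an average of Green's functions.

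*operator learning | sample complexity | lower bounds | random media*

---

Experiments on physical systems are expensive, so a method that learns a system's response is only useful if it needs few of them. For diffusion, the theory is encouraging. Boullé, Halikias, and Townsend (1) and Schäfer and Owhadi (2) showed that the error in a learned elliptic solution operator can decay faster than any power of the number of experiments, even for discontinuous coefficients. The first of these results was proposed as an explanation for the success of neural operators on small datasets.

Both theorems concern specially designed algorithms applied to one fixed medium. In practice, one often fits a prescribed kernel or feature map by least squares. A measurement may also be an average over many specimens, or over a medium that fluctuates between repetitions. Here we show that either change makes the convergence algebraic, and we find the exact rates. The same construction determines how far the bound of (1) can be improved under the hypotheses that its proof uses.

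Let $\Omega\subset(0,1)^3$ be a Lipschitz domain, and let $F_A:f\mapsto u$ be the solution operator of
$$-\nabla\cdot(A(x)\nabla u)=f\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0.$$
Fix an integer $s\ge0$ and any $\kappa>1$. When $s\geq1$, assume that $\partial\Omega$ is smooth. The class $\mathcal S_s$ consists of the operators $F_A$ for which $A$ is symmetric, $\kappa^{-1}I\preceq A\preceq\kappa I$, and the derivatives of $A$ of orders $1,\dots,s$ are bounded by $\kappa$. The setting of (1) is $s=0$. The class $\mathcal M_s$ consists of the *mean solution operators* $\mathbb E F_A$, where $F_A$ is any random element of $\mathcal S_s$. We write
$$\alpha=\tfrac23(s+1).$$

A *learner* draws a random seed and chooses $f_1,\dots,f_N\in L^2(\Omega)$, possibly adaptively. It receives each $u_j=Ff_j$ exactly and returns a map $\tilde F$, which need not be linear. All steps are assumed measurable. The error is
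$$\|F-\tilde F\|_2=\sup_{\|f\|_{L^2}\le1}\|Ff-\tilde F(f)\|_{L^2},$$
and the *risk* on a class is the supremum over the class of the expected error. The Hilbert–Schmidt (HS) norm is bounded above and below on $\mathcal M_0$, so this error is equivalent to the relative error in (1).

A learner is *linear* if its forcing terms depend only on the seed and, for each seed, $\tilde F$ is a continuous affine function of $(u_1,\dots,u_N)$. With hyperparameters chosen independently of the solutions, this covers kernel ridge regression (3), random features (4), and matrix probing (5). It also covers any neural operator that is linearized at initialization and trained by gradient descent on the squared loss (6).

**Theorem 1.** *The smallest risk of a linear learner on $\mathcal S_s$ is $\Theta(N^{-\alpha})$. If the affine function is replaced by a continuous polynomial of degree $g\ge1$, the risk is at least $C^{-g}N^{-\alpha}$, where $C=C(\Omega,\kappa,s)$.*

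For $s=0$, a linear learner therefore needs order $\epsilon^{-3/2}$ pairs. This is the cost of applying one forcing term to each cell of a mesh of width $\epsilon^{1/2}$ and using symmetry. No choice of kernel, features, or training distribution improves on that procedure by more than a constant, even though every operator in $\mathcal S_0$ has hierarchical low-rank structure. A polynomial learner with polylogarithmically many pairs must have degree $\Omega(\log(1/\epsilon))$.

**Theorem 2.** *The smallest risk of an arbitrary learner on $\mathcal M_s$ is $\Theta(N^{-1-\alpha})$, and it is attained without adaptivity. For every learner, some $F\in\mathcal M_s$ gives an error above $cN^{-1-\alpha}$ with probability at least $1-2e^{-N^2/2}$, where $c=c(\Omega,\kappa,s)>0$. If the forcing terms are deterministic and fixed in advance, the smallest risk is $\Theta(N^{-\alpha})$.*

Thus a random medium requires $\Theta(\epsilon^{-3/5})$ pairs when $s=0$, however small its contrast, and random forcing terms save a polynomial factor over fixed ones.

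The bound of (1) is $\mathcal O(\log^5(1/\epsilon)[\log\log(1/\epsilon)+\log(1/\Gamma_\epsilon)]^4)$, where $\Gamma_\epsilon$ measures the quality of a covariance kernel. Its authors suggested that this is close to optimal. Their proof rests on two properties of the Green's function $G$. The first is $0\le G(x,y)\le C/|x-y|$ (7), which passes to averages.

To state the second, call two dyadic subcubes of $[0,1]^3$ of equal size *neighbors* if their closures meet. Call them *admissible* if they are not neighbors but their parents are. Bebendorf and Hackbusch (8) proved that, for every $F\in\mathcal S_0$, every admissible pair $(X,Y)$, and every $0<\delta\le1/2$,
$$1_XF1_Y\text{ is within }\delta\text{ in HS norm of an operator of rank at most }\Lambda\log^4(1/\delta),\tag{1}$$
with $\Lambda=\Lambda(\Omega,\kappa)$. Fix a sufficiently large $\Lambda$, and let $\mathcal H\supset\mathcal S_0$ be the class of operators in $\mathcal M_0$ with this property.

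**Theorem 3.** *Let $\epsilon>0$ be sufficiently small. A nonadaptive learner recovers every $F\in\mathcal H$ to error $\epsilon$ from $\mathcal O(\log^5(1/\epsilon))$ pairs, with probability at least $1-e^{-\log^4(1/\epsilon)}$. Any learner that achieves this error on $\mathcal H$ with probability at least $1/2$ uses $\Omega(\log^5(1/\epsilon))$ pairs.*

The bracketed factor in the bound of (1) can thus be removed by a suitable choice of forcing terms and algorithm, but the exponent five cannot be lowered using those two properties. Adding any estimate that is preserved by averaging, such as Hölder continuity or energy bounds, does not help. Theorem 3 is not a lower bound for $\mathcal S_0$ itself, where $\mathcal O(\log^4(1/\epsilon))$ pairs suffice (2). It shows that such an improvement needs further structure, which in (2) is the locality of the differential operator.

Earlier minimax bounds for learning linear operators, such as (9, 10), treat noisy data and norm balls of operators. Chen et al. (11) proved matrix-vector lower bounds for hierarchical matrices. Neither kind of hard instance is required to come from an elliptic PDE. On the positive side, wavelet regression converges superalgebraically for pseudo-differential operators (12), which agrees with the limit $s\to\infty$ in Theorem 1. Mean solution operators have sparse approximations (13) and are studied in homogenization (14), but we know of no earlier determination of their sample complexity.

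The main difficulty is that the data are exact and infinite-dimensional. Any remainder in a perturbation expansion, however small, might reveal the whole operator, so the hard instances must be constructed exactly. We do this by displacing two regions of a homogeneous medium in independent random directions. The Laplacian's Green's function is harmonic in each variable, and a suitable law for the directions cancels every higher-order Taylor term. The remaining interaction is bilinear, and further averaging turns it into any prescribed small matrix. Theorem 1 follows because a linear learner has the same risk on a class as on its convex hull, a principle from nonparametric statistics (15, 16).

For the upper bounds, we replace low rank by a nuclear norm estimate, which survives averaging. We then apply peeling (17, 18), in the stable form introduced in (11), to one frequency band at a time. Each band needs only a short hierarchy, and this removes all logarithmic losses. Complete proofs are in the Supporting Information.

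In summary, polylogarithmic sample complexity for elliptic PDEs requires a nonlinear use of the data, and it is lost under ensemble averaging. In particular, a worst-case guarantee of this kind for neural operators cannot come from their linearized training dynamics. Two questions remain open. Theorem 1 concerns expected error, and we do not know whether it holds with a constant probability of failure. We also do not know the best rate on $\mathcal M_s$ for learners that are deterministic and adaptive.

---

# Supporting Information Text

Section 1 constructs the hard instances, Section 2 proves the lower bounds, and Section 3 proves the upper bounds. Constants $c,C>0$ depend only on $\Omega,\kappa,s$ and, where relevant, $\Lambda$. We write $\|\cdot\|_*$ for the nuclear norm, $\sigma_k$ for the $k$th singular value, and $\phi\otimes\psi$ for the operator with kernel $\phi(x)\psi(y)$. Functions in $H^1_0(\Omega)$ are extended by zero.

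## 1. Exact formulas for averaged Green's functions

The Dirichlet Green's function of $-\Delta$ on $\Omega$ is
$$G_0(x,y)=\frac1{4\pi|x-y|}+H(x,y),$$
where $H$ is harmonic in each variable and real-analytic on $\Omega\times\Omega$. The symmetric kernel $D=\partial_{x_1}\partial_{y_1}G_0$ satisfies
$$D(x,y)=-\frac1{2\pi|x-y|^3}+\partial_{x_1}\partial_{y_1}H(x,y)\quad\text{when $x-y$ is parallel to the first axis.}\tag{2}$$

**A. Random changes of variables.** Let $\omega,\omega'$ be independent random unit vectors with density $(1+\omega_1)/(4\pi)$ on the sphere. For small $v,w\in C_c^\infty(\Omega)$, define
$$\Psi(x)=x+v(x)\omega+w(x)\omega',\qquad G[v,w](x,y)=\mathbb E\,G_0(\Psi(x),\Psi(y)).$$
Generating anisotropic coefficients by a change of variables is Tartar's device from the Calderón problem (19). Averaging over these directions gives the following identity.

**Proposition 4** (Bilinear interaction). *There is $c_0>0$ with the following property. If $vw=0$ and $\|v\|_{C^{s+1}},\|w\|_{C^{s+1}}\le c_0$, then $G[v,w]$ is the kernel of an operator in $\mathcal M_s$, and for $x\ne y$,*
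$$G[v,w]=G[v,0]+G[0,w]-G_0+\tfrac19\big(v(x)w(y)+w(x)v(y)\big)D(x,y).\tag{3}$$

*Proof.* Take $c_0$ small enough that $v$ and $w$ are $\frac14$-Lipschitz. Then $\Psi$ is a diffeomorphism of $\mathbb R^3$ that fixes the complement of $\Omega$, so it maps $\Omega$ onto itself. Let $\Psi'$ be its Jacobian matrix and set
$$A=(\det\Psi')\,(\Psi')^{-1}(\Psi')^{-\top}.$$
Since $\|A-I\|_{C^s}\le Cc_0$, we have $F_A\in\mathcal S_s$ for small $c_0$. For $z_1,z_2\in H_0^1(\Omega)$, a change of variables gives
$$\int_\Omega A\nabla(z_1\circ\Psi)\cdot\nabla(z_2\circ\Psi)=\int_\Omega\nabla z_1\cdot\nabla z_2.$$
Hence $F_A$ has kernel $G_0(\Psi(x),\Psi(y))$, which proves the first claim.

Suppose that $h$ is harmonic near the closed ball of radius $|t|$ about $x$. The degree-$k$ Taylor term of $h(x+t\omega)$ is a spherical harmonic of degree $k$ in $\omega$, so it is orthogonal to $1+\omega_1$ when $k\ge2$. Therefore
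$$\mathbb E\,h(x+t\omega)=h(x)+\tfrac t3\,\partial_1h(x).\tag{4}$$

Eq. (3) is immediate if $v(x)=v(y)=0$ or $w(x)=w(y)=0$. Otherwise, by symmetry, we may assume that $v(x)w(y)\neq0$, so that $v(y)=w(x)=0$. By the Lipschitz bounds, the closed balls of radius $|v(x)|$ about $x$ and radius $|w(y)|$ about $y$ are disjoint and lie in $\Omega$. Applying Eq. (4) in each variable gives
$$G[v,w]=G_0+\tfrac13v(x)\partial_{x_1}G_0+\tfrac13w(y)\partial_{y_1}G_0+\tfrac19v(x)w(y)D.$$
The same formula with $w$ or $v$ replaced by zero evaluates $G[v,0]$ and $G[0,w]$, and Eq. (3) follows. $\square$

**B. Planting an arbitrary matrix.** Given orthonormal functions $\phi_1,\dots,\phi_n,\psi_1,\dots,\psi_n$, let
$$\mathcal T(M)=\sum_{i,j}M_{ij}(\phi_i\otimes\psi_j+\psi_j\otimes\phi_i),\qquad\text{so that }\|\mathcal T(M)\|_2=\|M\|_2.$$

**Proposition 5** (Planted matrices). *For each perfect cube $n$, there are such functions and a number $\theta=cn^{-1-\alpha}$ with the following properties.*

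1. *There are operators $U_a,V_b$, depending continuously on $a,b\in[-1,1]^n$, such that*
$$F_{a,b}:=U_a+V_b+\theta\,\mathcal T(ab^\top)\in\mathcal M_s.$$
2. *There is an operator $F_*$ such that $F_*+\theta\,\mathcal T(M)\in\mathcal M_s$ whenever $\|M\|_2\le1/2$.*

*Proof.* By Eq. (2), we can fix disjoint closed cubes $X,Y\subset\Omega$ such that $D\ne0$ near $X\times Y$. Extend $1/D$ from $X\times Y$ to a smooth periodic function on $\mathbb R^6$. Its real Fourier series has rapidly decaying coefficients, so
$$1/D(x,y)=\sum_\nu c_\nu p_\nu(x)q_\nu(y)\quad\text{on }X\times Y,$$
with $\|p_\nu\|_{C^{s+1}}=\|q_\nu\|_{C^{s+1}}=1$, $c_\nu\ge0$, and $C_*=\sum c_\nu<\infty$. Let $(p,q)=(p_\nu,q_\nu)$ with probability $c_\nu/C_*$. Then $\mathbb E[p(x)q(y)]D(x,y)=1/C_*$ on $X\times Y$.

Write $n=m^3$ and divide each of $X$ and $Y$ into $n$ equal cubes. Let $\phi_i$ and $\psi_i$ be $L^2$-normalized rescalings of a fixed smooth bump, supported inside these cubes. For $a,b\in[-1,1]^n$, put
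$$v=\rho\,p\sum_ia_i\phi_i,\qquad w=\rho\,q\sum_jb_j\psi_j,\qquad\rho=cm^{-s-5/2}.$$
The bumps have disjoint supports and $C^{s+1}$ norms at most $Cm^{s+5/2}$, so Proposition 4 applies for small $c$. Averaging Eq. (3) over $(p,q)$ proves part 1, with $\theta=\rho^2/(9C_*)=c\,n^{-(2s+5)/3}$.

For part 2 we use Krivine's rounding (20). Let $S_{ij}=\sin(\pi M_{ij}/2)$. The spectral norm is submultiplicative under entrywise products, so $\|S\|_2\le\sinh(\pi/4)<1$. Hence there are jointly Gaussian vectors $z,z'$, each standard, with cross-covariance $S$. The vectors $a=\operatorname{sign}z$ and $b=\operatorname{sign}z'$ are each uniform on $\{\pm1\}^n$, and
$$\mathbb E\,a_ib_j=\tfrac2\pi\arcsin S_{ij}=M_{ij}.$$
Thus $\mathbb EF_{a,b}=F_*+\theta\,\mathcal T(M)$, where $F_*=\mathbb EU_a+\mathbb EV_b$ does not depend on $M$. $\square$

**Remark 6** (Loss of low rank). Take $M=\pm I/2$ and let $n$ be the smallest cube with $n\ge2k$. By Weyl's inequality, one of the two resulting operators has $\sigma_k(1_XF1_Y)\ge ck^{-1-\alpha}$. The theorem of Bebendorf and Hackbusch therefore does not extend to averaged Green's functions.

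**C. Planting a hierarchical matrix.** In this subsection $s=0$, $n$ is a large power of two, and $k=\lfloor\log^4n\rfloor$. We define a linear space $\mathcal W$ of symmetric $n\times n$ matrices. For each dyadic interval of indices whose halves $I,I'$ have length at least $k$, the first $k$ columns of the block $I\times I'$ are free. All other entries on or above the diagonal are zero. Each such scale contributes $nk/2$ free entries, so
$$\dim\mathcal W\ge\tfrac14nk\log_2n.\tag{5}$$
This is the parameter count behind the exact recovery bound in (11). We now realize these matrices inside $\mathcal H$.

**Proposition 7** (Planted hierarchy). *There are an operator $F_*$, orthonormal functions $\phi_1,\dots,\phi_n$, and $\theta\asymp n^{-7}$ such that*
$$F_*+\theta\sum_{i\ne j}M_{ij}\,\phi_i\otimes\phi_j\in\mathcal H$$
*for every $M\in\mathcal W$ with entries in $[-1,1]$.*

*Proof.* Fix a small dyadic cube compactly contained in $\Omega$, independent of $n$. Subdivide it into $n^3$ equal cubes. Let $X_1,\dots,X_n$ be those along one edge parallel to the first axis, with centers $x_i$.

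We first expand $1/D$. The singular part of $D$ is analytic and homogeneous of degree $-3$ in $x-y$. If the fixed cube is small enough, $H$ extends holomorphically, with uniform bounds, to a complex neighborhood much larger than the cube. By Eq. (2), there is then $R=c/n$ such that $D$ is holomorphic and $|D|\ge1$ on the polydisc of radius $2R$ about $(x_i,x_j)$, for all $i\neq j$. Cauchy's estimates give
$$\frac1{D(x,y)}=\sum_{\gamma,\gamma'}c_{\gamma\gamma'}\Big(\frac{x-x_i}R\Big)^\gamma\Big(\frac{y-x_j}R\Big)^{\gamma'},\qquad\sum|c_{\gamma\gamma'}|\le\sum2^{-|\gamma|-|\gamma'|}=64.$$
For each pair $i<j$, there are therefore random signed monomials $p,q$, possibly zero, with $\mathbb E[p(x)q(y)]=1/(64D(x,y))$. They are bounded by one on the polydiscs of radius $R$ about $x_i$ and $x_j$.

Let $\phi_i$ be an $L^2$-normalized bump in the ball $B_i\subset X_i$ of radius $R/2$ about $x_i$, and let $\rho=cn^{-5/2}$. On $B_i$ we have $|\nabla p|\le C/R$. For small $c$, it follows that $\|\rho p\phi_i\|_{C^1}\le c_0$ and $|\rho\phi_i|\le R/2$, and likewise for $q$ and $\phi_j$.

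Choose $i<j$ uniformly and then draw $(p,q)$. Independently of $(p,q)$, draw unbiased signs $\sigma,\sigma'$ with $\mathbb E\sigma\sigma'=M_{ij}$. Averaging Eq. (3) with $v=\sigma\rho p\phi_i$ and $w=\sigma'\rho q\phi_j$ gives an operator in $\mathcal M_0$ with kernel
$$G_0+\sum_iK_i+\theta\sum_{i\ne j}M_{ij}\phi_i(x)\phi_j(y),\qquad\theta=\frac{\rho^2}{576\binom n2}.\tag{6}$$
Here $K_i$ does not depend on $M$. It is a nonnegative combination, of total weight at most one, of kernels $\frac12(G[v,0]+G[-v,0])-G_0$ with $v=\rho p\phi_i$. It remains to approximate each of the three terms of Eq. (6) within $\delta/3$ on an admissible pair $(X,Y)$, with rank $\mathcal O(\log^4(1/\delta))$. The first term is covered by (8).

For the second term, averaging over the sign makes $\omega$ uniform on the sphere. Since $|v(x)-v(y)|<|x-y|$, the mean value property leaves the singular part of $G_0$ unchanged. Hence $K_i$ is a combination of kernels
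$$\mathbb E\,H\big(x+v(x)\omega,\ y+v(y)\omega\big)-H(x,y),$$
which vanish outside $B_i\times B_i$, again by the mean value property. At most one $K_i$ is therefore nonzero on $X\times Y$.

Replace $v(x)$ by $t\,p(x)$ in this expression. For fixed $y\in B_i$, the combination becomes a holomorphic function of $(x,t)\in\mathbb C^4$, bounded by $C$ on the polydisc of radius $R$ about $(x_i,0)$. We recover $K_i$ by setting $t=\rho\phi_i(x)$, and for $x\in B_i$ this point lies in the polydisc of radius $R/2$. Keeping Taylor degrees below $g$ in each of the four variables gives rank at most $g^4$ and uniform error $C2^{-g}$. We take $g=\mathcal O(\log(1/\delta))$.

The third term has HS norm at most $\theta n\le1/n$, so it can be dropped when $\delta\ge3/n$. When $\delta<3/n$, we have $k\le16\log^4(1/\delta)$, and it suffices to show that this term has rank at most $k$ on $X\times Y$. If $X$ and $Y$ are smaller than the $X_i$, its rank is at most one. Otherwise, the indices of the cubes $X_i$ contained in $X$ and in $Y$ form disjoint dyadic intervals, possibly empty. Two such intervals lie in opposite halves of a dyadic interval, so the corresponding submatrix of $M$ has rank at most $k$. $\square$

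## 2. Lower bounds on the sample complexity

For Theorems 1 and 2, we use Proposition 5 with $n$ the smallest perfect cube satisfying $n\ge4N$.

**A. Linear learners.** We need two parameter vectors that have a prescribed law, agree on the forcing terms, and are far apart. The proof is the integration by parts behind the van Trees inequality (21). Let $\mu$ be the probability density $\prod_i\cos^2(\pi a_i/2)$ on $[-1,1]^n$, which extends by zero to a $C^1$ function on $\mathbb R^n$.

**Lemma 8** (Resampling). *Let $P$ be an orthogonal projection on $\mathbb R^n$ of rank at most $n/2$. Let $a\sim\mu$, and let $a'$ be a conditionally independent copy of $a$ given $Pa$. Then $a'\sim\mu$, $Pa'=Pa$, and $\mathbb E|a-a'|\ge\sqrt n/(4\pi^2)$.*

*Proof.* Only the inequality needs proof. Set $Q=I-P$ and $\zeta=-\nabla\log\mu(a)$. A direct calculation gives $\mathbb E\zeta\zeta^\top=\pi^2I$. Integration by parts along $\ker P$ gives $\mathbb E\langle a,Q\zeta\rangle=\operatorname{tr}Q$ and $\mathbb E[Q\zeta\mid Pa]=0$. The latter implies $\mathbb E\langle a',Q\zeta\rangle=0$, so
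$$\operatorname{tr}Q=\mathbb E\langle a-a',Q\zeta\rangle\le\big(\mathbb E|a-a'|^2\big)^{1/2}\,\pi\sqrt{\operatorname{tr}Q}.$$
Thus $\mathbb E|a-a'|^2\ge n/(2\pi^2)$. The claim follows because $|a-a'|\le2\sqrt n$. $\square$

*Proof of the linear lower bound in Theorem 1.* Suppose that a linear learner has risk $\varepsilon$ on $\mathcal S_s$. For each seed, its error $E(F)=\tilde F-F$ is a continuous affine function of $F$. Jensen's inequality and Fubini's theorem give $\mathbb E\|E(F)\|_2\le\varepsilon$ for all $F\in\mathcal M_s$.

Given the seed, draw $(a,a')$ as in Lemma 8, with $P$ the projection onto the span of the $N$ vectors $(\langle f_j,\phi_i\rangle)_{i\le n}$. Independently draw $(b,b')$ in the same way, using the $\psi_i$. By Proposition 5,
$$S:=F_{a,b}-F_{a',b}-F_{a,b'}+F_{a',b'}=\theta\,\mathcal T\big((a-a')(b-b')^\top\big),\tag{7}$$
and $Sf_j=0$ for every $j$. The corresponding alternating sum of the learner's outputs vanishes, so
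$$E(F_{a,b})-E(F_{a',b})-E(F_{a,b'})+E(F_{a',b'})=-S.$$
Given the seed, each of the four parameter pairs has law $\mu\otimes\mu$. Each pair is therefore independent of the seed, and each error has expected norm at most $\varepsilon$. It follows that
$$4\varepsilon\ge\theta\,\mathbb E\big[|a-a'|\,|b-b'|\big]\ge\frac{\theta n}{16\pi^4}\ge cN^{-\alpha}.\qquad\square$$

*Proof of the lower bound for fixed forcing terms in Theorem 2.* Choose a realization of Eq. (7) with $\|S\|_2\ge cN^{-\alpha}$. The operators $\frac12(F_{a,b}+F_{a',b'})$ and $\frac12(F_{a',b}+F_{a,b'})$ belong to $\mathcal M_s$, produce the same data, and differ by $S/2$. The risk is therefore at least $\|S\|_2/4$. $\square$

**B. Polynomial learners.** We reduce this case to the linear one by rescaling the coefficient.

*Proof of the last claim of Theorem 1.* Let $\tilde F=\Phi(u)$, with $u=(u_1,\dots,u_N)$, have degree $g$ and risk $\varepsilon$. Let $\Phi_1$ be the homogeneous linear part of $\Phi$. Take $F_A$ in the class $\mathcal S_s$ defined with $\sqrt\kappa$ in place of $\kappa$. For $1\le t\le\sqrt\kappa$, the operator $F_{A/t}=tF_A$ lies in the original class. The polynomial $h(t)=\Phi(tu)-tF_A$ therefore satisfies $\mathbb E\|h(t)\|_2\le\varepsilon$ on this interval.

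Lagrange interpolation at the points $t_i=1+i(\sqrt\kappa-1)/g$ gives $h'(0)=\sum_{i=0}^gw_ih(t_i)$, where
$$\sum_i|w_i|\le\sum_i\frac{g\,\kappa^{g/2}}{i!\,(g-i)!}\Big(\frac g{\sqrt\kappa-1}\Big)^g\le C^g.$$
Since $h'(0)=\Phi_1(u)-F_A$, the linear learner $\Phi_1$ has risk at most $C^g\varepsilon$ on the smaller class. Section 2A now gives $C^g\varepsilon\ge cN^{-\alpha}$. $\square$

**C. Arbitrary learners.** Adaptivity is handled by a standard Gaussian conditioning argument.

**Lemma 9** (Adaptive measurements). *Let $Z$ be standard Gaussian in $\mathbb R^\nu$. Suppose that an algorithm evaluates at most $\nu/2$ adaptively chosen linear functionals of $Z$. Conditionally on its seed and observations, every set of diameter at most $\sqrt\nu/2$ contains $Z$ with probability at most $e^{-\nu/32}$.*

*Proof.* Fix the seed. Each functional is determined by the earlier observations. By induction, the conditional law of $Z$ is a translate of a standard Gaussian on their common kernel, which has dimension $\nu'\ge\nu/2$. Among balls of a given radius, the centered one has the largest Gaussian measure. The probability is thus at most $\mathbb P(\chi^2_{\nu'}\le\nu'/2)\le e^{-\nu'/16}$. $\square$

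In the next two proofs, the learner is extended arbitrarily to data that do not come from its class.

*Proof of the general lower bound in Theorem 2.* Let $Z$ be an $n\times n$ standard Gaussian matrix, and put
$$F_Z=F_*+\theta\,\mathcal T\big(Z/(6\sqrt n)\big).$$
With probability at least $1-e^{-n/2}\ge1/2$, we have $\|Z\|_2\le3\sqrt n$ (23), and hence $F_Z\in\mathcal M_s$.

A response $F_Zf$ is determined by one product with $Z$ and one with $Z^\top$. The learner therefore sees at most $2nN\le n^2/2$ linear functionals of $Z$. If $F_Z$ and $F_{Z'}$ are both within $\theta/24$ of its output, then $\|Z-Z'\|_2\le\sqrt n/2$, and so $\|Z-Z'\|_{\rm HS}\le n/2$. By Lemma 9, the error is at most $\theta/24$ with probability at most $e^{-n^2/32}\le e^{-N^2/2}$.

Conditioning on $\|Z\|_2\le3\sqrt n$ shows that, for some fixed $F_Z\in\mathcal M_s$, this probability is at most $2e^{-N^2/2}$. Finally, $\theta\ge cN^{-1-\alpha}$. $\square$

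*Proof of the lower bound in Theorem 3.* Apply Proposition 7 with $n$ the largest power of two not exceeding $\epsilon^{-1/9}$. Let the free entries of $M\in\mathcal W$ be those of $Z/n$, where $Z$ is standard Gaussian in dimension $\nu=\dim\mathcal W$. The resulting operator lies in $\mathcal H$ with probability $1-o(1)$ as $\epsilon\to0$.

Each response is determined by $n$ linear functionals of $Z$. If $N\le\frac18k\log_2n$, Eq. (5) shows that there are at most $\nu/2$ functionals in total. Two vectors whose operators are within $\epsilon$ of the output satisfy
$$|Z-Z'|\le n^{3/2}\|M-M'\|_2\le2n^{3/2}\epsilon/\theta\le Cn^{-1/2}.$$
By Lemma 9, the success probability is $o(1)$ on average, and hence for some fixed operator in $\mathcal H$. Success with probability $1/2$ thus requires $N>\frac18k\log_2n\ge c\log^5(1/\epsilon)$. $\square$

## 3. Recovery at the optimal rates

A dyadic cube has *level* $\ell$ if its side is $2^{-\ell}$. Let $P_j$ be the $L^2(\Omega)$-orthogonal projection onto functions that are polynomials of degree at most $s$ on each level-$j$ cube. Put $Q_j=I-P_j$ and $W_j=P_{j+1}-P_j$. These projections commute with $1_X$ when $X$ has level at most $j$. We also have
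$$\|Q_jz\|_{L^2}\le C2^{-j}\|z\|_{H^1},\qquad\|Q_jz\|_{L^2}\le C2^{-(s+1)j}\|z\|_{H^{s+1}(\Omega)},\tag{8}$$
for $z\in H_0^1(\Omega)$ and $z\in H^1_0(\Omega)\cap H^{s+1}(\Omega)$, respectively. Both follow by extending $z$ to $\mathbb R^3$ and applying the Bramble–Hilbert lemma on whole cubes.

**A. Nuclear norms of admissible blocks.** The following estimate replaces Eq. (1). Its proof uses a Caccioppoli iteration as in (8).

**Lemma 10** (Bounds preserved by averaging). *Let $F\in\mathcal M_s$. Then $\|F-P_jFP_j\|_2\le C2^{-j}$. For every admissible pair $(X,Y)$ of level $\ell\le j$,*
$$\|1_XQ_jFQ_j1_Y\|_*\le C\,4^{s\ell}\,4^{-(s+1)j}.$$

*Proof.* Both bounds pass to averages, so we may take $F=F_A$. The first follows from Eq. (8), the boundedness of $F:L^2\to H_0^1$, and self-adjointness.

Let $r=2^{-\ell}$. For $1\le t\le5$, let $X_t$ and $Y_t$ be the open cubes concentric with $X$ and $Y$, of side $(1+t/6)r$. Then $X_5\cap Y_5=\emptyset$. Suppose that $u=Ff$ and that $f$ vanishes on $X_5$. For any cutoff $\eta\in C_c^\infty(X_1)$ obtained by rescaling a fixed profile, we claim that
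$$\|\eta u\|_{H^i(\Omega)}\le Cr^{-i}\|u\|_{L^2(X_1)},\qquad0\le i\le s+1.\tag{9}$$
The case $i=0$ is trivial, and $i=1$ is Caccioppoli's inequality.

Assume Eq. (9) up to an order $1\le i\le s$. Let $\tilde u=\tilde\eta u$, where $\tilde\eta$ is another such cutoff, equal to one near the support of $\eta$. Then
$$\nabla\cdot(A\nabla(\eta u))=\nabla\cdot(\tilde uA\nabla\eta)+A\nabla\eta\cdot\nabla\tilde u,$$
and the right side has $H^{i-1}$ norm at most $Cr^{-i-1}\|u\|_{L^2(X_1)}$. For a smooth boundary and $A\in W^{i,\infty}$, global regularity (22, Thm. 8.13) gives $\|z\|_{H^{i+1}}\le C\|\nabla\cdot(A\nabla z)\|_{H^{i-1}}$ for $z\in H_0^1$. This completes the induction.

Take $\eta=1$ on $X$ and set $\lambda=2^{-(s+1)(j-\ell)}$. Eqs. (8) and (9) give
$$\|1_XQ_jFf\|_{L^2}\le C\lambda\|1_{X_1}Ff\|_{L^2}.$$
The same holds with $Y$ in place of $X$ when $f$ vanishes on $Y_5$. By the min-max principle, such inequalities compare all singular values. Using the first, taking adjoints, and using the second, we obtain
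$$\|1_XQ_jFQ_j1_Y\|_*\le C\lambda\|1_YQ_jF1_{X_1}\|_*\le C\lambda^2\|1_{X_1}F1_{Y_1}\|_*.$$

It remains to bound the last norm by $Cr^2$. Let $f$ be supported in $Y_1$. The embedding $H_0^1\subset L^6$ gives $\|u\|_{L^2(X_5\cup Y_1)}\le Cr\|\nabla u\|_{L^2}$. With the energy identity, this yields $\|u\|_{L^2(X_5)}\le Cr^2\|f\|_{L^2}$.

Divide each of $X_1,\dots,X_4$ into $m^3$ equal cubes. On a subspace of forcing terms of codimension at most $4m^3$, the mean of $u$ vanishes on all these cubes. The Poincaré and Caccioppoli inequalities then give
$$\|u\|_{L^2(X_t)}\le Cm^{-1}\|u\|_{L^2(X_{t+1})},\qquad1\le t\le4.$$
Hence $\sigma_{4m^3+1}(1_{X_1}F1_{Y_1})\le Cr^2m^{-4}$. The $k$th singular value is thus at most $Cr^2k^{-4/3}$, which is summable. $\square$

**B. Probing and peeling.** Fix $L\ge1$. The admissible pairs of level at most $L$ and the neighbor pairs of level $L$ partition $[0,1]^3\times[0,1]^3$. We call the corresponding restrictions $1_XT1_Y$ the *blocks* of $T$. Here $T$ acts on a finite-dimensional space $V\subset L^2(\Omega)$ that is invariant under these indicator functions. We identify $T$ with its matrix in an orthonormal basis.

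Color the cubes of each level by their integer coordinates modulo six, as in (17, 18). The cubes whose parents neighbor the parent of a given cube then have distinct colors, and there are at most $216$ of them. By Schur's test, a sum of blocks of one level has spectral norm at most $216$ times the largest block norm.

**Proposition 11** (Linear probing). *Suppose that $T=TW$, where $W$ is a known orthogonal projection that commutes with $1_Y$ and satisfies $\operatorname{rank}(1_YW)\le k$ for each level-$L$ cube $Y$. If all admissible blocks have spectral norm at most $\beta$, then a linear function of $216k$ fixed products with $T$ approximates $T$ within $C2^{3L/2}\beta$.*

*Proof.* Choose $I_Y:\mathbb R^k\to V$ with $I_YI_Y^*=1_YW$. For each color $\chi$, let $I_\chi$ be the sum of the $I_Y$ over the level-$L$ cubes of that color, and observe $TI_\chi$. We estimate the admissible blocks by zero, at a total cost of at most $216L\beta$.

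For neighbors $X,Y$ with $Y$ of color $\chi$, we estimate $1_XT1_Y$ by $1_XTI_\chi I_Y^*$. No other neighbor of $X$ has this color. The error is therefore $1_XT_{\rm far}I_\chi I_Y^*$, where $T_{\rm far}$ is the sum of the admissible blocks. For a cube $Y'$ of level $\ell$, we have $\|1_{Y'}I_\chi\|_2\le8^{(L-\ell)/2}$. Each of these errors is thus at most $216\beta\sum_\ell8^{(L-\ell)/2}\le C2^{3L/2}\beta$, and Schur's test completes the proof. $\square$

Chen et al. (11) showed that oversampled generalized Nyström sketches make peeling stable in the Frobenius norm. We follow their method, but need a high-probability bound in the spectral norm for our partition. We work with
$$\|B\|_{(k)}=\|B\|_2+k^{-1/2}\|B\|_{\rm HS},$$
which is invariant under adjoints and does not increase under multiplication by contractions.

**Lemma 12** (Gaussian regression). *Let $U$ have at most $p$ orthonormal columns, where $p\ge k$, and let $RU=0$. If $\Gamma$ is standard Gaussian with $t\ge25p$ columns, then with probability at least $1-2e^{-k}$,*
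$$\|R\Gamma(U^*\Gamma)^\dagger\|_{(k)}\le10\sqrt{p/t}\,\|R\|_{(k)}.$$

*Proof.* The matrices $R\Gamma$ and $U^*\Gamma$ are independent. With probability at least $1-e^{-k}$, the smallest singular value of $U^*\Gamma$ is at least $\sqrt t-\sqrt p-\sqrt{2k}\ge\sqrt t/2$ (23). Condition on such a value of $U^*\Gamma$. By rotational invariance, the left side is stochastically dominated by $2t^{-1/2}\|R\Gamma'\|_{(k)}$, where $\Gamma'$ is standard Gaussian with $p$ columns.

By (24, Prop. 10.1), we have $\mathbb E\|R\Gamma'\|_2\le\sqrt p\|R\|_2+\|R\|_{\rm HS}$ and $\mathbb E\|R\Gamma'\|_{\rm HS}\le\sqrt p\|R\|_{\rm HS}$. Hence $\mathbb E\|R\Gamma'\|_{(k)}\le2\sqrt p\|R\|_{(k)}$. This function of $\Gamma'$ is $2\|R\|_2$-Lipschitz. By Gaussian concentration, it exceeds $5\sqrt p\|R\|_{(k)}$ with probability at most $e^{-k}$. $\square$

**Proposition 13** (Stable peeling). *Suppose that each block $B$ of $T$ satisfies $\|B-B_k\|_{(k)}\le\tau$, where $B_k$ is its truncated SVD of rank at most $k$. From $\mathcal O(Lk)$ nonadaptive random products with $T$ and $T^*$, one can construct $\tilde T$ such that*
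$$\|T-\tilde T\|_2\le C2^L\tau$$
*with probability at least $1-C8^Le^{-k}$.*

*Proof.* Fix an integer $\nu$ with $\eta:=10/\sqrt\nu\le1/648$. At each level, draw independent standard Gaussian matrices $\Gamma$ and $\Gamma'$ with $\nu k$ and $\nu^2k$ columns. For each color $\chi$, observe $T1_\chi\Gamma$ and $T^*1_\chi\Gamma'$, where $1_\chi$ is the indicator of the cubes of that level and color.

We process the levels from coarse to fine, subtracting the blocks already estimated. Consider a block $B=1_XT1_Y$ of level $\ell$. Let $\mathcal E$ be the sum of the errors in all coarser blocks, and let $\chi,\chi'$ be the colors of $Y,X$. The observations determine
$$S=(B+R)\Gamma,\qquad S'=\Gamma'^*(B+R'),\qquad\text{where }R=1_X\mathcal E1_\chi,\quad R'=1_{\chi'}\mathcal E1_Y.$$
Since $1_X\mathcal E1_Y=0$, we have $R1_Y=0$ and $1_XR'=0$. Both $R$ and $R'$ are independent of $\Gamma$ and $\Gamma'$. Let $U$ be an orthonormal basis for the range of $S$, and define
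$$\tilde B=U(\Gamma'^*U)^\dagger S',$$
which is supported on $X\times Y$.

We first bound $E=(I-UU^*)B$. Let $V_k$ contain the right singular vectors of $B_k$ with nonzero singular values. Then $(B-B_k+R)V_k=0$, and
$$S(V_k^*\Gamma)^\dagger V_k^*=B_k+(B-B_k+R)\Gamma(V_k^*\Gamma)^\dagger V_k^*.$$
The left side is annihilated by $I-UU^*$. Lemma 12 with $p=k$ therefore gives $\|E\|_{(k)}\le2\tau+\eta\|R\|_{(k)}$.

Next, $U^*(E+R')=0$ and
$$B-\tilde B=E-U(\Gamma'^*U)^\dagger\Gamma'^*(E+R').$$
Condition on $\Gamma$ and apply Lemma 12 to the adjoint, with $p=\nu k$. Outside an event of total probability at most $4e^{-k}$, we obtain
$$\|B-\tilde B\|_{(k)}\le4\tau+2\eta\|R\|_{(k)}+\eta\|R'\|_{(k)}.$$

There are at most $C8^L$ blocks, so this holds for all of them with the stated probability. Let $e_\ell$ be the largest block error at level $\ell$ in the norm $\|\cdot\|_{(k)}$, and let $\Sigma_\ell=e_1+\dots+e_\ell$. Each of $R,R'$ involves at most $216$ blocks from each coarser level. Hence
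$$e_\ell\le4\tau+648\eta\,\Sigma_{\ell-1}\le4\tau+\Sigma_{\ell-1}.$$
It follows that $\Sigma_L\le2^{L+2}\tau$, and $\|T-\tilde T\|_2\le216\,\Sigma_L$. $\square$

*Proof of the upper bound in Theorem 3.* Take $s=0$ and $L=\lceil\log_2(C/\epsilon)\rceil$, so that $T=P_LFP_L$ is within $\epsilon/2$ of $F$ by Lemma 10. Its neighbor blocks have rank at most one. By Eq. (1) with $\delta=\epsilon^3$, Proposition 13 applies with $k=\lceil81\Lambda\log^4(1/\epsilon)\rceil$ and $\tau=2\epsilon^3$. It uses $\mathcal O(\log^5(1/\epsilon))$ pairs and has error $\mathcal O(\epsilon^2)$. The failure probability is at most $C8^Le^{-k}\le e^{-\log^4(1/\epsilon)}$ for small $\epsilon$. $\square$

**C. Summation over frequency bands.** We finish by applying Propositions 11 and 13 to the terms of a telescoping sum, in the spirit of (25).

*Proof of the upper bounds in Theorems 1 and 2.* Let $F\in\mathcal M_s$ and let $J$ be large. Put $n=8^J$, $J'=(2s+5)J$, and $\hat F=P_{J'}FP_{J'}$. Lemma 10 gives $\|F-\hat F\|_2\le Cn^{-1-\alpha}$. Define $T_j=Q_j\hat FW_j$, acting on the range of $P_{J'}$. Since
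$$Q_j\hat FQ_j-Q_{j+1}\hat FQ_{j+1}=T_j+T_j^*Q_{j+1},$$
we have
$$\hat F=\hat FP_J+(\hat FP_J)^*Q_J+\sum_{j=J}^{J'-1}\big(T_j+T_j^*Q_{j+1}\big).\tag{10}$$
The first two terms are recovered exactly and linearly from $\mathcal O(n)$ fixed forcing terms. Each product with $T_j$ or $T_j^*$ costs one input-output pair, because $F$ is self-adjoint.

For $j=J+m$, choose
$$b_m=\lceil\log_2(m+2)\rceil,\qquad L_m=m+b_m,\qquad k_m=\binom{s+3}3\,8^{J+1-b_m}.$$
For large $J$ we have $b_m\le J$, so $L_m\le j$. For each cube $Y$ of level $L_m$, we have $\operatorname{rank}(1_YW_j)\le k_m$. By Lemma 10, every admissible block of $T_j$ of level at most $L_m$ has nuclear norm at most
$$\beta_m=C\,4^{sL_m}4^{-(s+1)j}\le Cn^{-\alpha}\,4^{-m}(m+2)^{2s}.$$
Applying either proposition to every band uses at most
$$C\sum_mL_mk_m\le Cn\sum_m(m+2)^{-2}\le Cn$$
pairs.

With Proposition 11, the total error in Eq. (10) is at most
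$$C\sum_m2^{3L_m/2}\beta_m\le Cn^{-\alpha}\sum_m2^{-m/2}(m+2)^{2s+3/2}\le Cn^{-\alpha}.$$
This learner is linear and uses fixed forcing terms. Taking $n\asymp N$ proves the upper bound in Theorem 1 and the last upper bound in Theorem 2.

For the faster rate, note that $\|B\|_*\le\beta$ implies $\|B-B_k\|_2\le\beta/k$ and $\|B-B_k\|_{\rm HS}^2\le\beta^2/k$. The neighbor blocks of $T_j$ have rank at most $k_m$. Proposition 13 therefore applies with $\tau=2\beta_m/k_m$, and the total error is at most
$$C\sum_m2^{L_m}\frac{\beta_m}{k_m}\le Cn^{-1-\alpha}\sum_m2^{-m}(m+2)^{2s+4}\le Cn^{-1-\alpha}.$$
The failure probability is at most $C\sum_m8^{L_m}e^{-k_m}\le\exp(-cn/\log^3n)$.

Finally, we return zero whenever the estimate has norm greater than $1+\sup_{F\in\mathcal M_s}\|F\|_2$. For large $n$, this does not affect the successful event, and it makes the error bounded on the failure event. Taking $n\asymp N$ gives risk $\mathcal O(N^{-1-\alpha})$. $\square$
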